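\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mechanism}{\mathbb{M}}
\newcommand{\adversary}{\mathbb{A}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\tv}[2]{\left\lVert#1-#2\right\rVert_{\mathrm{TV}}}

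\begin{document}

\title{The Price of Correlation in Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive data analysis on correlated samples is known to be possible under several sufficient conditions, among them the small \emph{Gibbs dependence} of Kontorovich, Sadigurschi and Stemmer. The accompanying negative results concern particular mechanisms on particular distributions. We show that a multi-scale form of Gibbs dependence is necessary as well as sufficient, for every dependence structure and against every mechanism.

For a distribution on $\X^n$, let $\psi_m$ be the expected total variation distance by which $m$ random observations shift the law of one more. First, we prove that the optimal error for $r\ge2$ rounds of $k$ statistical queries is
$\Theta\big(\min_m\max\{\psi_m,\sqrt{r\log k/m}\}\big)$
once $k$ is polynomially larger than $n^2\log(n|\X|)$. Here the mechanism knows the dependence structure, but not the order or the encoding of the observations. Second, we prove a finite de Finetti theorem with no dependence on the domain: a random subsample of size $o(\sqrt N)$ is close to an i.i.d.\ sample from a random distribution at expected distance $O(\psi_N)$ from the true one. Hence every robust guarantee for i.i.d.\ data transfers to Gibbs-dependent data. The square root is optimal.
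\end{abstract}

\section{Introduction}\label{sec:intro}

A dataset is seldom analyzed only once. A screening study tests many hypotheses, a follow-up study is designed around what the first one found, and both use the same records. The questions of the second study then depend on the data, and the usual confidence intervals no longer apply to them. The theory of adaptive data analysis, initiated by \citet{DFHPRR15} and \citet{HU14}, asks how accurately such questions can be answered.

For i.i.d.\ records there is a simple remedy when the number of studies is small: give each study its own part of the sample. With correlated records, the part used by one study carries information about the part reserved for the next. One would like to know how much accuracy this costs, and whether a more careful mechanism can avoid the cost.

We work with the following game between a mechanism $\mechanism$ and an adversary $\adversary$. A \emph{source} is a probability distribution over $n$-tuples from a finite domain.
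\begin{enumerate}
\item The adversary picks a source $\nu$ on $\Y^n$ from a given class.
\item The mechanism receives $S\sim\nu$.
\item In each of $r$ rounds:
\begin{itemize}
\item The adversary, having seen all earlier answers, sends at most $k$ queries $q:\Y\to[0,1]$.
\item The mechanism returns an answer $a$ to each of them.
\end{itemize}
\end{enumerate}
Write $q(S)=\frac1n\sum_iq(S_i)$ and $q(\nu)=\E_{S\sim\nu}[q(S)]$. The \emph{error} of the game is the expectation of the largest value of $|a-q(\nu)|$ over all queries. Both players may be randomized and computationally unbounded.

Two kinds of assumptions have been used for correlated sources. \citet{BF16} assume that each query is concentrated around its mean. \citet{KSS22} assume that $\nu$ has small \emph{Gibbs dependence},
\[
\psi(\nu)=\max_{x\in\mathrm{supp}(\nu)}\ \frac1n\sum_{i=1}^n\tv{\nu_i(\cdot\mid x^{-i})}{\nu_i},
\]
where $\nu_i$ is the law of the $i$th observation and $x^{-i}$ lists the other observations. They prove that differentially private mechanisms then lose only $O(\psi(\nu))$ in accuracy. These are sufficient conditions. As \citet{RCS25} observe, there has been no clear reason to prefer one measure of dependence to another. In this paper we give such a reason.

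\subsection{Our Contributions}

We attach to each source a sequence of numbers, its Gibbs profile. Our main result is that this sequence determines the optimal error of the game up to a constant factor when there are many queries per round. Our second result is that it also governs the reduction of arbitrary statistical tasks to the i.i.d.\ setting.

\subsubsection{The Gibbs Profile}

\begin{definition}\label{def:profile}
Let $\mu$ be a source on $\X^n$. Let $X_1,\dots,X_n$ be a sample from $\mu$ listed in uniformly random order, and let $D$ be the law of $X_1$. For $0\le m<n$, let $\pi_m$ be the conditional law of $X_{m+1}$ given $X_1,\dots,X_m$. The \emph{Gibbs profile} of $\mu$ is
\[
\psi_m=\psi_m(\mu)=\E\tv{\pi_m}{D},
\]
with the convention $\psi_m=1$ for $m\ge n$. For $R\ge1$ put
\[
\Psi_\mu(R)=\min_{m\ge1}\ \max\Big\{\psi_m,\ \sqrt{R/m}\Big\}.
\]
\end{definition}

Thus $\psi_m$ is the Gibbs dependence of a random subsample of size $m+1$, with the maximum replaced by an average. It is nondecreasing in $m$, and $\psi_m\le\psi(\mu)+m/n$ (Lemma~\ref{lem:profile}).

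A mechanism that knows the source needs no data. To speak of the difficulty of a single $\mu$, we therefore keep its dependence structure and hide everything else.

\begin{definition}\label{def:class}
The class $\CC(\mu)$ consists of all sources obtained from $\mu$ as follows. Permute the $n$ positions by a fixed permutation. Then pass each observation independently through a fixed channel (a randomized map) from $\X$ to a finite domain $\Y$. We let $\Err_{r,k}(\mu)$ be the infimum over mechanisms of the supremum over adversaries of the error of the game on $\CC(\mu)$. The mechanism may depend on $\mu,r,k$ and $\Y$.
\end{definition}

If $\mu$ is i.i.d., then $\CC(\mu)$ is the class of all i.i.d.\ sources, and we recover the standard problem. If $\mu$ is a Markov random field, then $\CC(\mu)$ consists of the hidden Markov random fields built on it, with unlabeled sites.

\begin{theorem}\label{thm:main}
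There is an absolute constant $C_0$ for which the following holds. Let $\mu$ be any source on $\X^n$, let $2\le r\le n$, and put $k_0=C_0\,n^2\ln(n|\X|)$. For every $k\ge e^2k_0$,
\[
\frac1{100}\,\Psi_\mu\Big(\frac{r-1}{2}\ln\frac{k}{k_0}\Big)\ \le\ \Err_{r,k}(\mu)\ \le\ 6\,\Psi_\mu(r\ln k).
\]
In particular, if also $k\ge k_0^{1+\eta}$ for a fixed $\eta>0$, then
\[
\Err_{r,k}(\mu)=\Theta\left(\min_{m\ge1}\ \max\left\{\psi_m(\mu),\ \sqrt{\frac{r\ln k}{m}}\right\}\right),
\]
with constants that depend only on $\eta$.
\end{theorem}

The upper bound comes from splitting a random subsample of the right size. The substance of the theorem is the lower bound, which has two parts. Any mechanism with error $\alpha$ can be forced to expose about $r\ln k/\alpha^2$ observations, and it has no control over which values they carry. Whatever these observations predict about the rest of the sample can then be turned into error.

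Here are three consequences. They are verified in Section~\ref{sec:examples}. In the first two, $k\ge k_0^2$ and $r\ln k\le n$.

\begin{example}[Independent observations]\label{ex:product}
For i.i.d.\ sources the optimal error is $\Theta\big((r\ln k/n)^{1/2}\big)$. For independent observations that need not be identically distributed, it is $\Theta\big((r\ln k/n)^{1/3}\big)$. Both classes have $\psi(\mu)=0$, so the single number $\psi(\mu)$ does not determine the rate.
\end{example}

\begin{example}[Hidden pairs]\label{ex:pairs}
Suppose that the observations are identically distributed, and that each shares a latent value with exactly one other observation, whose position is unknown. The non-adaptive error is $O\big((\ln k/n)^{1/2}\big)$, as for i.i.d.\ data. With $r\ge2$ rounds the optimal error is $\Theta\big((r\ln k/n)^{1/3}\big)$.
\end{example}

\begin{example}[Concentration does not suffice]\label{ex:line}
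There is a source $\mu$ such that every $\nu\in\CC(\mu)$ and every query satisfy $\Pr[|q(S)-q(\nu)|>\varepsilon]\le3e^{-n\varepsilon^2/2}$ for all $\varepsilon>0$, and yet two rounds of $O(n^3)$ queries force error $1/200$ on every mechanism. On i.i.d.\ data, two rounds of $2^{\Omega(n)}$ queries can be answered with smaller error.
\end{example}

\begin{remark}[Scope]\label{rem:scope}
Theorem~\ref{thm:main} concerns the range above $n^2$ queries, where noise addition no longer works. It gives no lower bound for smaller $k$. Some polynomial threshold is unavoidable, since transcript compression answers $o(n)$ queries in Example~\ref{ex:line} with error $o(1)$ \citep{KSS22}. The theorem also does not cover mechanisms that know which position plays which role in $\mu$, such as one that skips along a Markov chain. Finally, as in the information-theoretic lower bounds for i.i.d.\ data, the records of our hard instance are long, with about $rk$ bits each.
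\end{remark}

\subsubsection{Reduction to the I.I.D.\ Setting}

The negative example of \citet{KSS22} is a mixture of i.i.d.\ sources, each of which is at distance $\psi$ from the true marginal. Our second theorem says that, on small subsamples, every source has this form.

\begin{theorem}\label{thm:definetti}
Let $\mu$ be any source on $\X^n$, let $X_1,\dots,X_n$ and $D$ be as in Definition~\ref{def:profile}, and let $1\le N\le n/2$. There is a random distribution $P$ on $\X$ such that:
\begin{enumerate}
\item $\tv{\mathrm{law}(X_1,\dots,X_m)}{\E[P^{\otimes m}]}\le 6m/\sqrt N$ for every $m\le n$;
\item $\E\tv PD\le2\psi_N$;
\item $\Pr\big[\tv PD>\psi(\mu)+N/n+\varepsilon\big]\le4/(\varepsilon^2\sqrt N)$ for every $\varepsilon>0$.
\end{enumerate}
\end{theorem}

None of these bounds involves $|\X|$. Taking $N=\lfloor\varepsilon n\rfloor$ in items 1 and 3 gives a transfer theorem for all algorithms, with no requirement of privacy or stability.

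\begin{corollary}\label{cor:transfer}
Let $1/n\le\varepsilon\le1/2$. Suppose that an algorithm solves some task for $D$ with probability $1-\beta$ whenever it is given $m$ i.i.d.\ draws from a distribution within total variation distance $\psi(\mu)+2\varepsilon$ of $D$. Then, given a random subsample of size $m$ from $S\sim\mu$, it solves the task with probability at least
$1-\beta-(6m+4\varepsilon^{-2})/\sqrt{\lfloor\varepsilon n\rfloor}$.
\end{corollary}

In Section~\ref{sec:tight} we show that a small profile is necessary for such a representation, and that the restriction to subsamples of size about $\sqrt n$ cannot be removed.

\subsection{Comparison to \citet{KSS22}}

The notion of Gibbs dependence is due to \citet{KSS22}, and our work starts from it. The results differ in three ways.
\begin{enumerate}
\item Their negative result gives one source on which one differentially private algorithm overfits. Theorem~\ref{thm:main} applies to every source and every mechanism, and is matched by an upper bound source by source.
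\item Their positive result covers about $n^2$ queries with no limit on the number of rounds. Ours covers more queries in fewer rounds, so the two ranges complement each other. In our range, the two assumptions they study are not interchangeable: small Gibbs dependence suffices, and concentration does not.
\item They carry one i.i.d.\ theorem, generalization from differential privacy, over to correlated data with no loss in sample size. Corollary~\ref{cor:transfer} carries over every robust i.i.d.\ guarantee, at the price of squaring the sample size.
\end{enumerate}

\subsection{Other related works}

The closest lower bound for correlated data is that of \citet{RCS25}. They construct a source on which noise-addition mechanisms fail after a roughly linear number of concentrated queries. Their attack uses fewer queries than ours, but it does not address other mechanisms or other sources.

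Our attack builds on the lower bounds for i.i.d.\ data. Hiding queries behind one-time pads, and using fingerprinting codes to expose sample points and then cut them out of later queries, are ideas of \citet{HU14} and \citet{SU15}. The correlation score and the integration identity behind it come from the literature on fingerprinting \citep{Tardos08,SU15,DSSUV15}. \citet{BUV18} and \citet{LT25} obtain fingerprinting bounds that grow with $\log k$ and $1/\alpha$. The latter also obtain a cubic dependence on $1/\alpha$, for i.i.d.\ data and mechanisms that must be accurate on the sample too. We add two ingredients. One is a reweighting of the score that extracts $\Omega(\log k/\alpha^2)$ points from a single round. The other is the use of the exposed points to predict the unexposed ones.

\citet{DF80} proved that $o(\sqrt n)$ coordinates of an exchangeable sequence are close to a mixture of i.i.d.\ sequences. Their mixture components are empirical distributions, which on a large domain are far from $D$. Another approach conditions on a few coordinates and uses the predictive distributions $\pi_j$ as components \citep{Montanari08,RT12,BH17,BGK24}. These are close to $D$, but the error involves $\log|\X|$ or a mutual information, and neither is controlled by $\psi(\mu)$. Our proof uses predictive distributions for part of the mass and an empirical distribution for the rest.

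\citet{BV25} show that subsampling reduces an adaptively corrupted i.i.d.\ sample to an obliviously corrupted one. Their model is more general in the corruptions it allows. It requires $O(m^4\log^2|\X|)$ observations for a subsample of size $m$, and they show that some dependence on $|\X|$ is needed there. \citet{AL26} give conditions under which a random marginal of a measure on $\mathbb{R}^n$ is close to a single product measure.

\section{Preliminaries}\label{sec:prelim}

All domains are finite and $n\ge2$. For a distribution $p$ and a function $h$ we write $h(p)=\sum_xp(x)h(x)$. We have $\tv pq=\frac12\sum_x|p(x)-q(x)|=\max_h\{h(p)-h(q)\}$, where $h$ ranges over functions into $[0,1]$. The maximum is attained by the indicator of $\{x:p(x)>q(x)\}$.

\subsection{Preliminaries from probability}

We use Hoeffding's inequality: a sum of independent variables, whose ranges have lengths $w_j$, exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum_jw_j^2)$, and likewise for the lower tail. We also use the following approximation.

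\begin{theorem}[\citet{Ehm91}]\label{thm:ehm}
Let $Q$ be the law of a sum of $s$ independent bits with means $p_1,\dots,p_s$, and let $\bar p\in(0,1)$ be the average of the $p_i$. Then
\[
\tv{Q}{\mathrm{Bin}(s,\bar p)}\le\frac{\sum_i(p_i-\bar p)^2}{(s+1)\,\bar p(1-\bar p)}.
\]
\end{theorem}

Let $\Delta(p,q)=\sum_x(p(x)-q(x))^2/(p(x)+q(x))$, with $0/0=0$. This function is convex, and $\Delta(p,q)\le2\lVert\sqrt p-\sqrt q\rVert_2^2$. The next lemma is a variant of the Hellinger chain rule of \citet{Jayram09}. A proof is given in Appendix~\ref{app:chain}.

\begin{lemma}\label{lem:chain}
Let $\mathbf P$ and $\mathbf Q$ be laws of a finite sequence, whose $i$th term has conditional law $p_i$, respectively $q_i$, given the earlier terms. Then
$\tv{\mathbf P}{\mathbf Q}^2\le2\sum_i\E_{\mathbf P}\Delta(p_i,q_i)$.
\end{lemma}

\subsection{Preliminaries on the Gibbs profile}

The sequence $X_1,\dots,X_n$ of Definition~\ref{def:profile} is exchangeable, and $q(\mu)=q(D)$ for every query. By exchangeability, $\pi_m$ is also the law of $X_n$ given $X_1,\dots,X_m$. Hence $\pi_0,\dots,\pi_{n-1}$ is a martingale with $\pi_0=D$. Directly from the definition, $\Psi_\mu(R)\le1$, and $\Psi_\mu(cR)\le\sqrt c\,\Psi_\mu(R)$ for $c\ge1$.

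\begin{lemma}\label{lem:profile}
The profile is nondecreasing, and $\psi_m(\nu)\le\psi_m(\mu)$ for all $\nu\in\CC(\mu)$. For $m<n$ we have $\tv{\pi_m}{D}\le\psi(\mu)+m/n$ with probability one.
\end{lemma}

\begin{proof}
For $m<n$, $\psi_m$ is the total variation distance between $\mathrm{law}(X_1,\dots,X_{m+1})$ and $\mathrm{law}(X_1,\dots,X_m)\otimes D$. This distance cannot increase when we delete the first coordinate or apply a channel to each coordinate. The first two statements follow.

For the last statement, let $S\sim\mu$ be the sample before shuffling, and let $I$ be the set of positions that $X_1,\dots,X_m$ came from. Given these positions and their values, $X_{m+1}$ has law $\frac1{n-m}\sum_{i\notin I}\mu_i(\cdot\mid S_I)$. This is within $m/n$ of $\frac1n\big(\sum_{i\notin I}\mu_i(\cdot\mid S_I)+\sum_{i\in I}\mu_i\big)$. By convexity, the distance of the latter from $D=\frac1n\sum_i\mu_i$ is at most
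\[
\E\Big[\frac1n\sum_{i\notin I}\tv{\mu_i(\cdot\mid S^{-i})}{\mu_i}\ \Big|\ S_I\Big]\le\psi(\mu).
\]
Averaging over the positions preserves the bound.
\end{proof}

\section{Adaptive Accuracy via the Gibbs Profile}\label{sec:main}

We begin with the upper bound. The mechanism shuffles its sample, cuts consecutive batches $B_1,\dots,B_r$ of size $b$, and answers each query of round $t$ with its average $q(B_t)$.

\begin{lemma}[Splitting a subsample]\label{lem:upper}
If $(r+1)b\le n$, this mechanism has error at most $\psi_{rb}(\mu)+\sqrt{2\ln(2rk)/b}$ on $\CC(\mu)$.
\end{lemma}

\begin{proof}
Fix $\nu\in\CC(\mu)$ and the coins of the adversary. Let $B_{r+1}$ be the next $b$ points of the shuffled sample, which the mechanism never uses. A query $q$ of round $t$ is determined by $B_1,\dots,B_{t-1}$. Exchanging the $i$th points of $B_t$ and $B_{r+1}$ changes neither $q$ nor the joint law. So $\xi=q(B_t)-q(B_{r+1})$ is distributed as an average of $b$ terms in $[-1,1]$ with independent uniform signs, and $\E e^{s\xi}\le e^{s^2/(2b)}$ for all real $s$. The standard maximal inequality now gives $\E\max|\xi|\le\sqrt{2\ln(2rk)/b}$, where the maximum is over all queries.

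Consider the query with the largest error, asked in round $t$, say. Let $h$ be this query or its complement, chosen so that the error is $h(B_t)-h(\nu)$. This is at most $\max|\xi|+h(B_{r+1})-h(\nu)$. Since $h$ is determined by the first $rb$ points, $\E[h(B_{r+1})-h(\nu)]\le\psi_{rb}(\nu)\le\psi_{rb}(\mu)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $m$ attain the minimum in $\Psi=\Psi_\mu(r\ln k)$. We may assume $\Psi<1$, so that $2r\le r\ln k<m<n$. Take $b=\lfloor m/(r+1)\rfloor\ge m/(3r)$. Since $2rk\le k^3$, the error is at most $\psi_m+\sqrt{18r\ln k/m}\le6\Psi$.
\end{proof}

\subsection{A Matching Negative Result for Every Source}\label{sec:lower}

Fix $\mu,r,k$ as in Theorem~\ref{thm:main}. Put $\lambda=\frac12\ln(k/k_0)\ge1$ and $\alpha=\Psi_\mu((r-1)\lambda)$. We must show that every mechanism has error at least $\alpha/100$. The attack uses the parameters
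\[
\gamma=\frac\alpha4,\qquad M=\Big\lfloor\frac{\lambda}{\alpha^2}\Big\rfloor+1,\qquad m=(r-1)M,\qquad \ell=\Big\lfloor\frac kM\Big\rfloor,
\]
and its analysis uses
\[
\Lambda=e^{3+3\lambda/4},\qquad Z=\frac{\ell}{128\,\alpha^2n^2\Lambda^2}.
\]
Each tracing round will expose $M$ points, at a cost of $\ell$ queries per point. The following inequalities are checked in Appendix~\ref{app:params}.

\begin{claim}\label{clm:params}
If $C_0$ is large enough, then
\[
\frac1{\sqrt n}\le\alpha\le\psi_m,\qquad \gamma^2M\le\frac\lambda8,\qquad rM\le k,\qquad e^{-Z}\le\frac1{|\X|k^6},\qquad \frac3k\le\frac{\alpha}{400}.
\]
\end{claim}

\paragraph{Blinding the mechanism.}
Let $V=\X\times[k^3]$, and call its elements \emph{individuals}. Let $X_1,\dots,X_n$ be the shuffled sample from $\mu$, and put $v_i=(X_i,u_i)$, where the \emph{tags} $u_1,\dots,u_n$ are uniformly random distinct elements of $[k^3]$, independent of the sample.

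In the \emph{blind game} the adversary asks predicates $q:V\to\{0,1\}$. The mechanism receives no sample. For each predicate it receives only the bits $q(v_1),\dots,q(v_n)$. Its answers lie in $[0,1]$ and are compared with
\[
\bar q=\frac1{k^3}\sum_{(x,u)\in V}D(x)\,q(x,u).
\]
The following reduction is the one-time-pad construction of \citet{HU14} and \citet{SU15}, applied through a channel.

\begin{lemma}\label{lem:blind}
If some adversary forces error at least $\varepsilon$ on every mechanism in the blind game, then $\Err_{r,k}(\mu)\ge\varepsilon-n^2/k^3$.
\end{lemma}

\begin{proof}
Fix a mechanism $\mechanism$ for the original game. Clipping its answers to $[0,1]$ does not increase its error. Choose a uniform permutation of the positions, a uniform bijection $g:V\to[|V|]$, and independent uniform pads $z(v)\in\{0,1\}^{rk}$ for $v\in V$. Let $\Y=[|V|]\times\{0,1\}^{rk}$. On input $x$, the channel draws a uniform tag $u$ and outputs $(g(v),z(v))$ for $v=(x,u)$. This defines a random source $\nu\in\CC(\mu)$.

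To ask a predicate $q$ as its $s$th query, the adversary forms the table $y_s(g(v))=q(v)\oplus z_s(v)$ and sends the function $(j,z)\mapsto y_s(j)\oplus z_s$. This function equals $q(v)$ on the record of $v$, so its true value is $\bar q$.

The tags are distinct except with probability $n^2/k^3$. Condition on this event, which is independent of everything else. Given $v_1,\dots,v_n$, the sample consists of $n$ uniform distinct names with uniform pads. The table $y_s$ is determined at these names by their pads and the bits $q(v_i)$. Its other entries are uniform and independent of the past, since the pad bits involved have not been used before. A blind mechanism can therefore generate this view from its own coins and run $\mechanism$ on it. So the error of $\mechanism$, averaged over the choice of $\nu$, is at least $\varepsilon-n^2/k^3$. Some fixed choice attains the average.
\end{proof}

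\paragraph{The attack.}
Let $J=(\frac12-\gamma,\frac12+\gamma)\subseteq[\frac14,\frac34]$. Let $\rho$ be the distribution that puts mass $\frac14$ on each endpoint of $J$ and spreads the remaining mass uniformly on $J$. Put $e(\theta)=1$ at the upper endpoint, $e(\theta)=-1$ at the lower endpoint, and $e(\theta)=0$ on $J$.

For a string $c$ of $t$ bits with $|c|$ ones, let $p_\theta(c)=\theta^{|c|}(1-\theta)^{t-|c|}$, and define the weight
\[
L(\theta,c)=\ind{\big||c|-t/2\big|\le\sqrt t\,}\cdot\frac{2^{-t}}{p_\theta(c)}.
\]
The empty string has weight $1$. We will apply this weight to the bits of the points already exposed in the current round. It cancels their likelihood, so that after reweighting they say nothing about $\theta$. A mechanism that is still accurate must then be using some other point. The attack is given in Algorithm~\ref{alg:attack}, where $q|_T$ denotes the string of values of $q$ on $T$.

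\begin{algorithm}[ht]
\caption{The adversary in the blind game}\label{alg:attack}
Start with no exposed individuals. If $m<n$, play $r-1$ tracing rounds and then the final round. Otherwise play $r$ tracing rounds.

\medskip
\textbf{Tracing round.}
\begin{enumerate}
\item Prepare $M$ blocks of $\ell$ predicates each. For the $j$th predicate, draw $\theta_j\sim\rho$ and draw $q_j(v)\sim\Ber(\theta_j)$ independently for all $v\in V$. Then reset $q_j$ to $0$ on the individuals exposed in earlier rounds.
\item Ask all these predicates. Put $\sigma_j=1$ if the answer to $q_j$ exceeds $\frac12$, and $\sigma_j=-1$ otherwise.
\item Set $T=\emptyset$. For each block in turn, compute for every unexposed $v$
\[
\score(v)=\sum_{j\in\text{block}}\sigma_j\,\ind{\theta_j\in J}\,L(\theta_j,q_j|_T)\,\frac{\gamma\,(q_j(v)-\theta_j)}{\theta_j(1-\theta_j)}.
\]
Call $v$ a \emph{suspect} if $\score(v)\ge\ell/(8n)$. If there is no suspect, give up and end the game. Otherwise expose a uniformly random suspect and add it to $T$.
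\end{enumerate}

\textbf{Final round.}
\begin{enumerate}
\item Let $W\in\X^m$ list the first components of the exposed individuals. Let $h$ be the indicator of $\{x:\pi_m(x)>D(x)\}$, with $\pi_m$ evaluated at $W$.
\item Draw $\theta$ uniformly from $[\frac14,\frac34]$ and a uniform sign $s$. Draw $q(x,u)\sim\Ber\big(\theta+s\,(h(x)-h(D))/8\big)$ independently for all $(x,u)\in V$. Reset $q$ to $0$ on the exposed individuals, and ask $q$.
\end{enumerate}
\end{algorithm}

If $W$ has probability zero under $\mu$, take $h=0$. We first bound the weights. This bound is what allows $M$ to be as large as $\lambda/\alpha^2$.

\begin{lemma}\label{lem:weight}
Let $t\le M$ and $|\theta-\frac12|\le\gamma$. Then $L(\theta,c)\le\Lambda$ for all $c\in\{0,1\}^t$, and $\E_{c\sim p_\theta}L(\theta,c)\ge\frac34$.
\end{lemma}

\begin{proof}
The expectation is the probability that $\mathrm{Bin}(t,\frac12)$ is within $\sqrt t$ of its mean, which is at least $\frac34$ by Chebyshev's inequality. For the upper bound, write $\theta=\frac12+\delta$, so that $|\delta|\le\gamma\le\frac14$. When $L\ne0$,
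\[
\ln L=-\frac t2\ln(1-4\delta^2)-\Big(|c|-\frac t2\Big)\ln\frac{1+2\delta}{1-2\delta}
\le\frac83\gamma^2t+\frac{16}3\gamma\sqrt t\le3+6\gamma^2t\le\ln\Lambda.\qedhere
\]
\end{proof}

\paragraph{The ideal attack.}
Fix a blind mechanism. The \emph{ideal attack} is Algorithm~\ref{alg:attack} with one change: only $v_1,\dots,v_n$ may be suspects. Its \emph{loss} is the largest value of $|a-\theta|$, where $a$ is the answer to a predicate and $\theta$ is the parameter used to draw that predicate.

The tracing rounds of the ideal attack can be described entirely in terms of positions. Each position not exposed in an earlier round receives independent $\Ber(\theta_j)$ bits. The answers, the scores and the newly exposed positions are functions of these bits, the $\theta_j$, and independent coins. Let $H$ be the record of this process, including all the coins of the mechanism. Then
\begin{equation}\label{eq:indep}
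H\text{ is independent of }(v_1,\dots,v_n).
\end{equation}

\begin{lemma}[No false exposures]\label{lem:sound}
The error of Algorithm~\ref{alg:attack} in the blind game is at least $\E[\loss]-2/k-2/k^2$.
\end{lemma}

\begin{proof}
Run the ideal attack, and condition on $H$ and $v_1,\dots,v_n$. For an individual $v$ outside the sample, the bits $q_j(v)$ are still independent with means $\theta_j$. Its score in a given block is a sum of $\ell$ independent centered terms. Each has absolute value at most $4\gamma\Lambda=\alpha\Lambda$, since $\theta_j\in[\frac14,\frac34]$. By Hoeffding's inequality, the score reaches $\ell/(8n)$ with probability at most $e^{-Z}$. There are $|\X|k^3$ individuals and at most $k$ blocks. So, except with probability $k^{-2}$, no outsider ever reaches the threshold, and the real and ideal attacks can be coupled to coincide.

Before the reset, $\bar q$ is a weighted sum of independent bits with mean $\theta$. This holds in the final round too. The weights sum to $1$ and are at most $k^{-3}$, so $|\bar q-\theta|\le1/k$ except with probability $2e^{-2k}$. The reset changes $\bar q$ by at most $n/k^3\le1/k$. Hence $|\bar q-\theta|\le2/k$ for all predicates, except with probability $2rk\,e^{-2k}\le k^{-2}$. The lemma follows because $\loss\le1$.
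\end{proof}

Call an answer in a tracing round a \emph{blunder} if $e(\theta_j)\ne0$ and $\sigma_j\ne e(\theta_j)$. A blunder implies $\loss\ge\gamma$.

\begin{lemma}[Accuracy forces exposure]\label{lem:trace}
The probability that the ideal attack gives up although no blunder has occurred is at most $\frac14$.
\end{lemma}

\begin{proof}
Fix a tracing round and condition on the record of the earlier rounds. Let $U\subseteq[n]$ be the set of positions not exposed in those rounds, and let $c_j\in\{0,1\}^U$ be the values of $q_j$ at these positions. The pairs $(\theta_j,c_j)$ are i.i.d. We view $T$ as a subset of $U$, and fix one block.

\emph{An identity.} For $T\subseteq U$ with $|T|<M$, define
\[
\xi_T(\theta,c)=L(\theta,c|_T)\left(\ind{\theta\in J}\sum_{i\in U\setminus T}\frac{\gamma\,(c(i)-\theta)}{\theta(1-\theta)}\ -\ e(\theta)\right).
\]
We claim that $\E[\xi_T(\theta_j,c_j)\mid c_j]=0$. Fix $c$ and put $f(\theta)=p_\theta(c|_{U\setminus T})$. The posterior law of $\theta$ is proportional to $p_\theta(c)\,\rho(d\theta)$. Also, $L(\theta,c|_T)\,p_\theta(c)$ equals $f(\theta)$ times a factor that does not depend on $\theta$. Finally,
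\[
f'(\theta)=f(\theta)\sum_{i\in U\setminus T}\frac{c(i)-\theta}{\theta(1-\theta)},
\]
and $\rho$ has density $1/(4\gamma)$ on $J$. The conditional expectation is therefore a multiple of
\[
\frac14\int_Jf'(\theta)\,d\theta-\frac14\Big(f\big(\tfrac12+\gamma\big)-f\big(\tfrac12-\gamma\big)\Big)=0.
\]

Now let $T$ be the set held by the attack when it reaches this block. By the definitions,
\begin{equation}\label{eq:sum}
\sum_{i\in U\setminus T}\score(v_i)=\sum_{j\in\text{block}}\sigma_j\,e(\theta_j)\,L(\theta_j,c_j|_T)+\sum_{j\in\text{block}}\sigma_j\,\xi_T(\theta_j,c_j).
\end{equation}

\emph{The first sum.} If there is no blunder, the first sum equals $\sum_j|e(\theta_j)|\,L(\theta_j,c_j|_T)$. For a fixed set $T$, these terms are i.i.d., lie in $[0,\Lambda]$, and have mean at least $\frac38$, by Lemma~\ref{lem:weight}. We apply Hoeffding's inequality and a union bound over $T$. The sum is at least $\ell/4$ for all $T$ with $|T|<M$ simultaneously, except with probability
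\[
2^n\exp\Big(-\frac{\ell}{32\Lambda^2}\Big)=2^ne^{-4\alpha^2n^2Z}\le2^ne^{-4nZ}\le e^{-Z}.
\]

\emph{The second sum.} Condition on all the strings $c_j$ of the round, on the coins of the mechanism, and on the parameters $\theta_j$ and the choices of suspects in the earlier blocks. This fixes $T$ and all the signs $\sigma_j$. The parameters $\theta_j$ of the present block remain independent, each with its posterior law given $c_j$. By the identity, the terms of the second sum are then independent and centered. They have absolute value at most $\Lambda\max\{1,4\gamma n\}=\alpha n\Lambda$. So the sum is at least $-\ell/8$, except with probability $e^{-Z}$.

Outside these two events, and in the absence of a blunder, the left side of \eqref{eq:sum} is at least $\ell/8$. Then $U\setminus T$ is nonempty and contains a suspect. A union bound over at most $k$ blocks gives failure probability at most $2ke^{-Z}\le\frac14$.
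\end{proof}

It remains to turn the exposed points into error. The final predicate is biased on the unexposed points, and the random sign $s$ prevents the mechanism from correcting for this.

\begin{lemma}[Exposure forces error]\label{lem:final}
Suppose $m<n$. For every record $H$ in which the ideal attack does not give up, $\E[\loss\mid H]\ge\psi_m/40$.
\end{lemma}

\begin{proof}
Condition on $H$, and let $U$ be the set of the $n-m$ unexposed positions. By \eqref{eq:indep} and exchangeability, the list $W$ followed by $(X_i)_{i\in U}$ has the same law as $X_1,\dots,X_n$. Hence the bias
\[
b=\frac1{|U|}\sum_{i\in U}h(X_i)-h(D)\in[-1,1]
\]
has expectation $\psi_m$. Condition further on $W$ and on the multiset $\{X_i:i\in U\}$. This fixes $h$ and $b$. It suffices to show that the final answer $a$ satisfies $|a-\theta|\ge|b|/8$ with probability at least $\frac15$.

The answer is a function of the bits $(q(v_i))_{i\in U}$. Given $\theta$ and $s$, these bits are exchangeable, because the values $X_i$, $i\in U$, are in uniformly random order. Their sum is distributed as a sum of independent bits with means $p_i=\theta+s(h(X_i)-h(D))/8$. The average of these means is $\bar p=\theta+sb/8\in[\frac18,\frac78]$, and $\sum_i(p_i-\bar p)^2\le|U|/256$. The law of an exchangeable bit string is determined by the law of its sum. So, by Theorem~\ref{thm:ehm}, the bits are within total variation distance $\frac1{256}\cdot\frac{64}7=\frac1{28}$ of i.i.d.\ $\Ber(\bar p)$ bits.

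Replace the bits by these i.i.d.\ bits. Then $a$ depends on $(\theta,s)$ only through $\bar p$. The pair $(\bar p,s)$ has density $1$ on $[\frac38,\frac58]\times\{-1,1\}$, a set of probability $\frac12$. On this set, $s$ is uniform given $\bar p$ and $a$. The two corresponding values of $\theta=\bar p-sb/8$ are $|b|/4$ apart, so at least one of them is at distance $|b|/8$ or more from $a$. Thus $|a-\theta|\ge|b|/8$ with probability at least $\frac14$. For the true bits the probability is at least $\frac14-\frac1{28}\ge\frac15$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Suppose first that the ideal attack gives up with probability at least $\frac12$. This includes the case $m\ge n$, in which it would otherwise expose $rM>n$ positions. By Lemma~\ref{lem:trace} a blunder occurs with probability at least $\frac14$, so $\E[\loss]\ge\gamma/4=\alpha/16$.

Otherwise $m<n$, and Lemma~\ref{lem:final} gives $\E[\loss]\ge\psi_m/80\ge\alpha/80$. In both cases, Lemmas~\ref{lem:blind} and~\ref{lem:sound} yield
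\[
\Err_{r,k}(\mu)\ge\frac\alpha{80}-\frac2k-\frac2{k^2}-\frac{n^2}{k^3}\ge\frac{\alpha}{80}-\frac3k\ge\frac\alpha{100}.
\]
If $k\ge k_0^{1+\eta}$, then $(r-1)\lambda\ge\frac{\eta}{4(1+\eta)}\,r\ln k$. The last statement of the theorem now follows from $\Psi_\mu(cR)\le\sqrt c\,\Psi_\mu(R)$.
\end{proof}

\subsection{Application to Specific Sources}\label{sec:examples}

\paragraph{Example~\ref{ex:product}.}
If $|\X|=1$, then $\CC(\mu)$ is the class of i.i.d.\ sources. Here $\psi_m=0$ for $m<n$, so $\Psi_\mu(R)=\min\{1,\sqrt{R/(n-1)}\}$. If $\mu$ is the point mass on $(1,2,\dots,n)$, then $\CC(\mu)$ is the class of all product measures. Now $\pi_m$ is uniform on $n-m$ of the $n$ values, so $\psi_m=m/n$. Balancing this against $\sqrt{R/m}$ gives $\Psi_\mu(R)=\Theta((R/n)^{1/3})$ for $1\le R\le n$.

\paragraph{Example~\ref{ex:pairs}.}
Let $n$ be even and $\X=[2n]$. Draw $n/2$ independent uniform values and list each of them twice. Every source in $\CC(\mu)$ consists of $n/2$ independent pairs, so Hoeffding's inequality gives the non-adaptive bound. For $m<n$, the partner of $X_{m+1}$ is among the first $m$ points with probability $m/(n-1)$, and otherwise $X_{m+1}$ is independent of them. Thus $\psi_m\le m/(n-1)$. The indicator of $\{X_1,\dots,X_m\}$ shows that $\psi_m\ge\frac m{n-1}-\frac m{2n}\ge\frac m{2n}$. Again $\Psi_\mu(R)=\Theta((R/n)^{1/3})$.

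\paragraph{Example~\ref{ex:line}.}
Let $\F$ be the field with $4^n$ elements, and let $\X=\F^2$. Draw $a,b,t_1,\dots,t_n$ independently and uniformly from $\F$, and put $X_i=(t_i,at_i+b)$. Two observations with $t_1\ne t_2$ determine the line, which has $D$-measure $4^{-n}$. So $\psi_2\ge1-2\cdot4^{-n}$, and $\Psi_\mu(R)\ge\frac12$ for every $R\ge1$. Since $k_0=O(n^3)$, Theorem~\ref{thm:main} gives $\Err_{2,k}(\mu)\ge1/200$ for some $k=O(n^3)$.

Now fix $\nu\in\CC(\mu)$ and a query $q$. Given the line, the observations are i.i.d. The conditional mean of $q$ is an average over the $4^n$ points of the line, and these points are pairwise independent. So this mean has variance at most $4^{-n}/4$. The inequalities of Hoeffding and Chebyshev give
\[
\Pr[|q(S)-q(\nu)|>\varepsilon]\le2e^{-n\varepsilon^2/2}+4^{-n}\varepsilon^{-2}.
\]
For $n^{-1/2}\le\varepsilon\le1$ the last term is at most $n4^{-n}\le e^{-n\varepsilon^2/2}$. For other $\varepsilon$ the claimed bound is trivial.

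\section{Reduction to I.I.D.\ Data via Subsampling}\label{sec:definetti}

We now prove Theorem~\ref{thm:definetti}. We condition on $j$ observations and split the predictive distribution $\pi_j$ into the part lying below $D$ and the excess. Observations from the first part turn out to be nearly independent of all the others. Those from the excess may be arbitrarily dependent, but they are few, and we represent them by their empirical distribution.

Let $A_j=\E\sum_x\sqrt{\pi_j(x)D(x)}\in[0,1]$, and let $\kappa_j(x)=\min\{1,D(x)/\pi_j(x)\}$, with $\kappa_j(x)=1$ if $\pi_j(x)=0$. The sequence $A_j$ takes the place of entropy in the usual conditioning argument, and it is bounded regardless of $|\X|$.

\begin{lemma}\label{lem:potential}
For $j\le j'<n$ we have
$\E\sum_x\kappa_j(x)\big(\sqrt{\pi_{j'}(x)}-\sqrt{\pi_j(x)}\big)^2\le2(A_j-A_{j'})$.
In particular, $A_j$ is nonincreasing.
\end{lemma}

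\begin{proof}
Condition on $X_1,\dots,X_j$ and fix $x$. If $\pi_j(x)=0$, then $\pi_{j'}(x)=0$ almost surely. Otherwise the martingale property gives
\[
\E\Big(\sqrt{\pi_{j'}(x)}-\sqrt{\pi_j(x)}\Big)^2=2\sqrt{\pi_j(x)}\,\Big(\sqrt{\pi_j(x)}-\E\sqrt{\pi_{j'}(x)}\Big).
\]
Multiply by $\kappa_j(x)\le\sqrt{D(x)/\pi_j(x)}$, sum over $x$, and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:definetti}]
Draw $j$ uniformly from $\{0,\dots,N-1\}$, independently of the sample. Write $W=(X_1,\dots,X_j)$, $\pi=\pi_j$ and $\kappa=\kappa_j$. Independently for each $i>j$, \emph{mark} position $i$ with probability $1-\kappa(X_i)$, and let $B_i$ be the indicator of the mark. Given $W$, the pairs $(X_i,B_i)$ are exchangeable. A position is marked with probability $w=\tv\pi D<1$, and an unmarked observation has law $G=\kappa\pi/(1-w)$. Let $\hat w$ be the fraction of the $n-j$ positions that are marked, and define
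\[
P=(1-\hat w)\,G+\frac1{n-j}\sum_{i>j}B_i\,\delta_{X_i}.
\]

\emph{Items 2 and 3.} Since $P\ge(1-\hat w)G$ and $D\ge(1-w)G$, we have $\tv PD\le\max\{w,\hat w\}$. Item 2 follows from $\E\hat w=\E w\le\psi_N$.

For item 3, fix $j$ and put $w'=1-\sum_x\kappa(x)\pi_{j+1}(x)$. Given $W$, the covariance of $B_{j+1}$ and $B_{j+2}$ is $\E[B_{j+1}(w'-w)\mid W]$. By Cauchy--Schwarz,
\[
|w'-w|\le2\Big(\sum_x\kappa(x)\big(\sqrt{\pi_{j+1}(x)}-\sqrt{\pi(x)}\big)^2\Big)^{1/2}.
\]
Since $n-j\ge N$, Lemma~\ref{lem:potential} gives $\E(\hat w-w)^2\le\frac1{4N}+2\sqrt{2(A_j-A_{j+1})}$. Averaged over $j$, this is at most $\frac1{4N}+2\sqrt{2/N}\le4/\sqrt N$. Also $w\le\psi(\mu)+N/n$ by Lemma~\ref{lem:profile}. Item 3 follows from Markov's inequality.

\emph{Item 1.} We may assume $m\le\sqrt N/6$, so that $j+m\le n$. Fix $j$. The block $(X_{j+1},\dots,X_{j+m})$ has the same law as $(X_1,\dots,X_m)$. Define the \emph{refreshed block} by replacing each unmarked observation in the block with an independent draw from $G$.

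We compare the two blocks using Lemma~\ref{lem:chain}. First reveal $W$, the marks in the block, and the marked values in the block. This step has the same law in both cases. Then reveal the unmarked values in order.

Consider a position $i$ of the block. Let $\pi'$ be the law of $X_i$ given $W$ and the other $m-1$ values in the block. The pair $(W,\pi')$ is distributed as $(W,\pi_{j+m-1})$. Given $W$, these other values and their marks, position $i$ is unmarked with probability $a'=\sum_x\kappa(x)\pi'(x)$. In that case $X_i$ has law $G'=\kappa\pi'/a'$. Lemma~\ref{lem:chain} conditions on less information than this. So, by convexity of $\Delta$, the contribution of position $i$ to the sum in that lemma is at most $\E[a'\Delta(G',G)]$.

The vectors $\sqrt{\kappa\pi'}$ and $\sqrt{\kappa\pi}$ have Euclidean norms $\sqrt{a'}$ and $\sqrt{1-w}$. Hence
\[
\sqrt{a'}\,\big\lVert\sqrt{G'}-\sqrt G\big\rVert_2\le\big\lVert\sqrt{\kappa\pi'}-\sqrt{\kappa\pi}\big\rVert_2+\big|\sqrt{a'}-\sqrt{1-w}\big|\le2\big\lVert\sqrt{\kappa\pi'}-\sqrt{\kappa\pi}\big\rVert_2.
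\]
With Lemma~\ref{lem:potential}, this gives $\E[a'\Delta(G',G)]\le16(A_j-A_{j+m-1})$. The block and the refreshed block are therefore within total variation distance $\sqrt{32m(A_j-A_{j+m-1})}$. The differences $A_j-A_{j+m-1}$ sum to at most $m$ over all $j$. So, averaged over $j$, the distance is at most $\sqrt{32}\,m/\sqrt N$.

Finally, list $n-j$ distributions: $\delta_{X_i}$ for each marked $i>j$, and $G$ for each unmarked $i>j$. Their average is $P$. By exchangeability, the refreshed block has the law obtained by choosing $m$ entries of this random list without replacement and drawing once from each. Choosing with replacement gives $\E[P^{\otimes m}]$ instead. As in \citet{DF80}, the two procedures can be coupled to agree except with probability $m^2/(2N)\le m/(12\sqrt N)$. Since $\sqrt{32}+\frac1{12}\le6$, item 1 follows.
\end{proof}

\subsection{Two Negative Results for the Reduction}\label{sec:tight}

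First, the mixture components cannot be closer to $D$ than the profile allows.

\begin{lemma}
If $\mathrm{law}(X_1,\dots,X_{m+1})$ is within total variation distance $\delta$ of $\E[P^{\otimes(m+1)}]$ for some random distribution $P$, then $\E\tv PD\ge\psi_m-2\delta$.
\end{lemma}

\begin{proof}
Let $h$ be the indicator of $\{x:\pi_m(x)>D(x)\}$, viewed as a function of the first $m$ observations and set to $0$ where $\pi_m$ is undefined. The statistic $h(X_{m+1})-h(D)$ takes values in $[-1,1]$. Its mean is $\psi_m$ under the source, and at most $\E\tv PD$ under the mixture.
\end{proof}

Second, the subsample cannot be much larger than $\sqrt n$, even if the components may be much farther from $D$ than $\psi(\mu)$.

\begin{lemma}
There is an absolute constant $C$ such that, for all $n$ and $\psi\in(0,1)$, some source $\mu$ on $n$ observations has $\psi(\mu)\le\psi$ and the following property. For $C\sqrt{n/\psi}\le m\le n$, the law of $X_1,\dots,X_m$ is at total variation distance at least $0.9$ from every mixture $\E[P^{\otimes m}]$ whose components satisfy $\tv PD\le\frac18$.
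\end{lemma}

\begin{proof}
Let $K=\lceil n/\psi\rceil$ and $\X=[K]\times\{0,1\}$. Draw a uniform function $g:[K]\to\{0,1\}$ and independent uniform $t_1,\dots,t_n\in[K]$, and put $X_i=(t_i,g(t_i))$. Then $D$ is uniform. Given the other observations, $t_i$ is uniform, and $g(t_i)$ is a fair bit unless $t_i$ has appeared among them. So $\psi(\mu)\le n/K\le\psi$. The sample never contains both $(t,0)$ and $(t,1)$.

If $\tv PD\le\frac18$, then at most $K/2$ points have $P(x)<1/(4K)$. So there are at least $K/2$ values of $t$ for which both $(t,0)$ and $(t,1)$ have mass at least $1/(4K)$. With probability at least $\frac14$, a draw from $P$ is therefore a uniform draw from these points. By the birthday bound, $C\sqrt{n/\psi}$ draws from $P$ contain such a pair with probability at least $0.9$ when $C$ is large.
\end{proof}

This shows that Theorem~\ref{thm:definetti} is tight as a simulation. Particular tasks may need fewer than $m^2$ observations, as the results of \citet{KSS22} illustrate.

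\appendix

\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

Draw the sequence from $\mathbf P$. Let $z_i$ be the ratio of the $\mathbf Q$-probability to the $\mathbf P$-probability of its first $i$ terms, so that $z_0=1$. Condition on the first $i-1$ terms, and write $z=z_{i-1}$, $p=p_i$ and $q=q_i$. Apply the identity $\sum p^2/s=1+\sum(p-s)^2/s$ to the distribution $s=(p+zq)/(1+z)$. This gives
\[
\E\Big[\frac1{1+z_i}\Big]-\frac1{1+z}
=\sum_x\frac{p(x)^2}{p(x)+zq(x)}-\frac1{1+z}
=\Big(\frac z{1+z}\Big)^2\sum_x\frac{(p(x)-q(x))^2}{p(x)+zq(x)},
\]
where the sums run over the support of $s$. The right side vanishes if $z=0$. Otherwise it is at most $\Delta(p,q)$, because $p+zq\ge\min\{1,z\}(p+q)$ and $(z/(1+z))^2\le\min\{1,z\}$.

Let $z_*$ be the ratio for the whole sequence. Summing over $i$ gives
\[
\Delta(\mathbf P,\mathbf Q)=4\,\E_{\mathbf P}\Big[\frac1{1+z_*}\Big]-2\le4\sum_i\E_{\mathbf P}\Delta(p_i,q_i).
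\]
By Cauchy--Schwarz, $\tv{\mathbf P}{\mathbf Q}^2\le\Delta(\mathbf P,\mathbf Q)/2$, which completes the proof. \qed

\subsection{Proof of Claim~\ref{clm:params}}\label{app:params}

In the minimum that defines $\alpha$, each index below $n$ contributes at least $1/\sqrt n$, and each other index contributes at least $1$. So $1/\sqrt n\le\alpha\le1$. The index $m=(r-1)M$ gives $\alpha\le\max\{\psi_m,\sqrt{\lambda/M}\}$. Since $M>\lambda/\alpha^2$, it follows that $\alpha\le\psi_m$.

As $\lambda/\alpha^2\ge1$, we have $M\le2\lambda/\alpha^2$, and so $\gamma^2M\le\lambda/8$. Recall that $k=C_0e^{2\lambda}n^2\ln(n|\X|)$. For large $C_0$ this gives $rM\le2\lambda n^2\le k$ and $3/k\le1/(400\sqrt n)\le\alpha/400$.

Finally, $\ell\ge k/(2M)\ge k\alpha^2/(4\lambda)$. Using $e^{\lambda/2}\ge\lambda^2/8$, we get
\[
Z\ge\frac{k}{512\,\lambda\,n^2e^{6+3\lambda/2}}=\frac{C_0\,e^{\lambda/2}\ln(n|\X|)}{512\,e^6\lambda}\ge\frac{C_0}{4096\,e^6}\,\lambda\ln(n|\X|).
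\]
On the other hand, $\ln(|\X|k^6)\le6\ln C_0+12\lambda+19\ln(n|\X|)$. Since $\lambda\ge1$ and $\ln(n|\X|)\ge\ln2$, we have $Z\ge\ln(|\X|k^6)$ once $C_0$ exceeds an absolute constant. \qed

\end{document}
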